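# Sampling via PSD Models: the Number of Density Evaluations in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to sample from a density known through unnormalized evaluations is to fit a positive semi-definite (PSD) model and then sample from the fit. For sums of squares of $\beta$-smooth functions in dimension $d$, the existing guarantee uses about $\varepsilon^{-2-d/\beta}$ evaluations, with constants that may be exponential in $d$. Under the same assumption and with the same kind of data, we show that $C_\beta\,\varepsilon^{-d/\beta}$ evaluations suffice, with $C_\beta$ independent of $d$. At any fixed accuracy, polynomially many in $d$ suffice. More generally, we determine the logarithm of the optimal number of evaluations up to universal factors, jointly in the dimension, the smoothness and the accuracy. For the Hellinger distance, we also find the degree of the polynomial in $d$, with its sharp leading constant.

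## 1 Introduction

Bayesian inference and statistical physics often call for many independent samples from a density that is costly to evaluate and known only up to a constant. It is then natural to spend a fixed number of evaluations on a model and to draw all the samples from that model.

Marteau-Ferey, Bach and Rudi [1] carry out this plan with Gaussian PSD models [2]. Their target $p$ is a sum of squares of Sobolev functions of order $\beta$ on $(-1,1)^d$. Their main result (Proposition 1 and Theorem 3 of [1]) gives total variation error $C_{d,\beta}\|p\|_{\rm sos}\,\varepsilon$ for small $\varepsilon$. At fixed confidence, it uses

$$n\approx \varepsilon^{-2-d/\beta}\log^d\tfrac1\varepsilon\ \text{ evaluations at uniform points},\qquad m\approx C_{d,\beta}\,\varepsilon^{-d/\beta}\log^{d+1}\tfrac1\varepsilon\ \text{ centers}.\tag{1}$$

They point out that a curse of dimensionality remains in the constants, and regard it as unavoidable without further hypotheses.

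Related work explains the rate for fixed $d$. Holzmüller and Bach [3] prove that $n^{-\beta/d}$ is optimal for $C^\beta$ log-densities and deterministic evaluation points. Westermann and Zech [4] fit a smooth square root of the density by weighted least squares. Krieg, Novak and Sonnleitner [5] show that uniform points recover continuous Sobolev functions in $L^1$ at the optimal order, and ask about the role of $d$ (their Remark 6). The exponent $d/\beta$ is thus the expected one, but the constants in these rates depend on $d$ in an unspecified way.

Bounds explicit in $d$ are known for linear $L^2$ approximation [6, 7, 8], including from random function values [9]. They do not settle our problem, because we only observe $p=\sum_kq_k^2$. The function $\sqrt p$ need not have two weak derivatives, and in high dimension the Sobolev norms of the $q_k$ do not control $\|p\|_{L^2}$.

We keep the assumption, the uniform evaluation points and the model class of [1], and make the following contributions. Let $r_\varepsilon=\lceil\beta(\varepsilon^{-2/\beta}-1)\rceil$.

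**(1)** In Secs. 3 and 4.1 we obtain error $C\|p\|_{\rm sos}^{1/2}\,\varepsilon$, for a universal $C$, with

$$n,\ m\ \le\ \min\Big\{C_\beta\,\varepsilon^{-d/\beta},\ C\tbinom{d+r_\varepsilon}{d}^{6}\Big\}.$$

The first bound removes from (1) the factor $\varepsilon^{-2}$, the logarithms and the dependence of the constants on $d$. The second is polynomial in $d$ for each $\varepsilon$.

**(2)** In Sec. 4.2 we prove lower bounds for all adaptive randomized algorithms and all model classes. The optimal number of evaluations satisfies $\log n^\star\asymp\log\binom{d+r_\varepsilon}{d}$, with universal constants.

**(3)** In Sec. 4.3 we show that, for $\|p\|_{\rm sos}\le B^2$ and $d\to\infty$, Hellinger error $\epsilon$ costs $d^{\kappa}$ evaluations, where $\kappa\sim\frac4{\pi^2}\big(\beta!\,(B^2-1)/\epsilon^2\big)^{1/\beta}$ as $\epsilon\to0$.

## 2 Background on PSD models

Let $\mathcal X=(-1,1)^d$ and let $\mu$ be the uniform probability on $\mathcal X$. Densities, integrals and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\mu$. We set $d_{TV}(p,p')=\|p-p'\|_1$ and $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. The letters $c,C$ denote positive universal constants that may change between occurrences.

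**Gaussian PSD models.** Let $k_\tau(x,y)=e^{-\tau|x-y|^2}$. A Gaussian PSD model with centers $y_1,\dots,y_m$ is a function

$$F(x)=\sum_{i,j=1}^mA_{ij}\,k_\tau(x,y_i)\,k_\tau(x,y_j),\qquad A\succeq0 .$$

Equivalently, $F$ is a sum of squares of linear combinations of the $k_\tau(\cdot,y_i)$.

**Sampling from a model.** We use the following result (Theorems 1 and 2 of [1]). For $\rho\in(0,1]$, the dyadic sampler of [1] returns $N$ i.i.d. samples from a density $p_{\rm sample}$, using $O(Nm^2d^2\log(2/\rho))$ calls to $\operatorname{erf}$, and

$$d_{TV}\big(F/\|F\|_1,\ p_{\rm sample}\big)\le\rho\,\operatorname{Lip}_\infty(F)/\|F\|_1 .\tag{2}$$

Here $\operatorname{Lip}_\infty$ is the Lipschitz constant on $\mathcal X$ for the maximum norm.

**Polynomial PSD models.** Let $(\phi_j)_{j\in\mathbb N^d}$ be the orthonormal tensor Legendre basis, and write $|j|=\sum_ij_i$. The space $\mathcal P_r$ of polynomials of total degree at most $r$ has dimension

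$$M_r=\tbinom{d+r}{d}.$$

Let $\Sigma_r\subset\mathcal P_{2r}$ be the closed cone of sums of squares of elements of $\mathcal P_r$. A finite set $\Lambda\subset\mathbb N^d$ is *lower* if $j\in\Lambda$ and $j'\le j$ imply $j'\in\Lambda$. For such a set, $\mathcal P_\Lambda$ is the span of $(\phi_j)_{j\in\Lambda}$ and $\Sigma_\Lambda$ is its cone of sums of squares.

## 3 A fitting algorithm for PSD models

Let $f$ be an unknown positive multiple of $p$, and let $\mathcal D_l$ be the partition of $\mathcal X$ into $2^{ld}$ congruent cubes. For a cube $Q$ and a measure $\nu$, write $\|g\|_{\nu,Q}=\int_Q|g|\,d\nu$ and $\|g\|_Q=\|g\|_{\mu,Q}$.

> **Algorithm 1.** *Input:* $f$, integers $1\le r\le R$ and $\ell\ge0$, and $\varepsilon,\delta\in(0,1)$.
>
> 1. Draw $\lceil48M_{2R}^2(3M_{2R}+\log\frac4\delta)\rceil$ uniform points in $\mathcal X$, and put a scaled copy of this set in each cube of $\mathcal D_\ell$. Let $\nu$ be the uniform probability on the resulting points. The function $f$ is not evaluated there.
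> 2. Make $T=\lceil32\log\frac2\delta\rceil$ independent runs of the following. Set $h_{-1}=0$. For $l=0,\dots,\ell$, evaluate $f$ at $240\cdot2^{ld}M_{2r}^3$ fresh uniform points of $\mathcal X$, with empirical probability $\mu_l$. On each $Q\in\mathcal D_l$, set
> $$h_l|_Q\in\operatorname*{argmin}_{g\in\Sigma_r}\ \|g-f\|_{\mu_l,Q}+\tfrac16\|g-h_{l-1}\|_{\nu,Q}.\tag{3}$$
> Call $h^{(t)}$ the function $h_\ell$ of run $t$.
> 3. Minimize $\sum_t\|g-h^{(t)}\|_{\nu,\mathcal X}$ over $g\in\Sigma_R$. Let $\widehat g$ be the normalized minimizer, or $\widehat g=1$ if the minimizer is zero.
> 4. Convert $\widehat g$ into a Gaussian PSD model $F$ with $m=M_R$ centers, by Lemma 4. Return $\widehat p=F/\|F\|_1$.

**Details for Algorithm 1.** Each minimization is a semi-definite program. The number and sizes of these programs are polynomial in $m$ and in the number $n$ of evaluations. Almost surely $\|\cdot\|_{\nu,Q}$ is a norm on $\mathcal P_{2R}$, so minimizers exist, and any measurable choice will do.

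The $L^1$ loss in (3) needs only a first moment of $f$. The second term in (3) does little harm in a cube whose points are well placed. In the other cubes it keeps the fit close to the previous level. We can therefore tolerate a fixed fraction of bad cubes, which avoids a union bound and its logarithm.

**Related ideas.** Low-degree $L^1$ regression is used in agnostic learning [10]. Krieg [9] avoids logarithms in $L^2$ recovery with a different multilevel scheme. Step 3 is a constrained geometric median [11]. Step 4 uses the classical link between equispaced Gaussians and polynomials [12].

## 4 Sampling from a smooth distribution in any dimension

**Assumptions.** Fix an integer $\beta\ge1$ and let $\|q\|_W^2=\sum_{|\alpha|\le\beta}\|D^\alpha q\|_2^2$.

**Assumption 1 (Sum of squares).** *The density is $p=\sum_{k=1}^Jq_k^2$ with $\sum_k\|q_k\|_W^2\le B^2$. We can evaluate $f=Zp$, where $Z>0$ is unknown.*

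Necessarily $B\ge1$. Passing from Lebesgue measure to $\mu$ multiplies each $q_k$ by $2^{d/2}$, so the norm of [1] is exactly

$$\|p\|_{\rm sos}=\inf\Big\{\sum_k\|q_k\|_{\widetilde W}^2:\ p=\sum_kq_k^2\Big\},\qquad\|q\|_{\widetilde W}=\|q\|_W+2^{-d/2}\|q\|_\infty .$$

Let $\mathcal C(B)$ be the set of densities with $\|p\|_{\rm sos}\le B^2$. Each of them satisfies Assumption 1, since $\sum_k\|q_k\|_{\widetilde W}^2\ge\sum_k\|q_k\|_W^2+2^{-d}$. Our upper bounds use only Assumption 1, which allows unbounded densities. Our lower bounds hold on $\mathcal C(B)$.

**Main parameters.** For $\varepsilon\in(0,\frac12]$, put

$$r_\varepsilon=\lceil\beta(\varepsilon^{-2/\beta}-1)\rceil,\qquad D=\max(d,\beta),\qquad L_\varepsilon=\max\big(1,\sqrt{\beta/D}\;\varepsilon^{-1/\beta}\big).$$

We run Algorithm 1 in one of two settings, neither of which depends on $B$, $J$ or $Z$:

- **(a)** $r=R=r_\varepsilon$ and $\ell=0$;
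- **(b)** $r=D$, $\ell=\lceil\log_2L_\varepsilon\rceil$ and $R=2^{\ell+1}D$.

### 4.1 A general method

The next two results are proved in Appendix B.

**Proposition 1 (Performance of $\widehat p$).** *Let $d,\beta\ge1$, $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1)$. Under Assumption 1, in either setting, $d_{TV}(\widehat p,p)\le CB\varepsilon$ with probability at least $1-\delta$. The numbers of evaluations and centers satisfy*

$$\begin{aligned}
\text{(a)}\quad&n\le C\,M_{r_\varepsilon}^6\log\tfrac2\delta,&&m=M_{r_\varepsilon}\le(d+1)^{r_\varepsilon},\\
\text{(b)}\quad&n\le\big(C(D/d)^3L_\varepsilon\big)^d\log\tfrac2\delta,\qquad&&m\le\big(C(D/d)L_\varepsilon\big)^d .
\end{aligned}$$

*For every $d$ and $\varepsilon$, one of the two settings has $n\le C_\beta\,\varepsilon^{-d/\beta}\log\frac2\delta$ and $m\le C_\beta\,\varepsilon^{-d/\beta}$, where $C_\beta$ depends only on $\beta$.*

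**Theorem 1 (Performance of $p_{\rm sample}$).** *Under the conditions of Proposition 1, the following holds with probability at least $1-\delta$. For every $N$, and with no further evaluation of $f$, each method below returns $N$ i.i.d. samples from a density $p_{\rm sample}$ with*

$$d_{TV}(p,p_{\rm sample})\le CB\varepsilon .$$

1. *The dyadic sampler, applied to $F$ with $\rho=\varepsilon/(18dR^2m^2)$. It makes $O(Nm^2d^2\log(m/\varepsilon))$ calls to $\operatorname{erf}$.*
2. *If $B\varepsilon\le c$, rejection sampling from the pointwise median of the $h^{(t)}$. After preprocessing, its expected cost per sample is at most $CM_r^C\log\frac2\delta$ operations. In setting (b) this does not depend on $\varepsilon$.*

For comparison, the cost per sample in Theorem 3 of [1] is of order $\varepsilon^{-2d/\beta}$, up to logarithms.

### 4.2 Lower bounds

Consider any randomized algorithm that evaluates $f$ at no more than $n$ adaptively chosen points and then outputs a density $\widehat p$. Let $n^\star$ be the least $n$ for which some such algorithm achieves $d_{TV}(\widehat p,p)\le B\varepsilon$ with probability at least $\frac12$, for all $p\in\mathcal C(B)$ and $Z>0$. The next theorem is proved in Appendix C.

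**Theorem 2 (Optimal number of evaluations).** *For all $d,\beta\ge1$, $B\ge4$ and $0<\varepsilon\le c/B$,*

$$n^\star\ge\max\big\{M_{r_\varepsilon}^{\,c},\ (cL_\varepsilon)^d\big\}.$$

*Consequently, with universal constants,*

$$c\log\tbinom{d+r_\varepsilon}{d}\le\log n^\star\le C\log\tbinom{d+r_\varepsilon}{d},\qquad\text{and}\qquad(cL_\varepsilon)^d\le n^\star\le(CL_\varepsilon)^d\ \text{ if }\beta\le d .$$

**Interpretation of the results.** Proposition 1 and Theorem 2 give the following regimes.

| Regime | Optimal number of evaluations |
|---|---|
| $d,\beta$ fixed and $\varepsilon\to0$ | $\Theta(\varepsilon^{-d/\beta})$ |
| $\beta\le d\le r_\varepsilon$ | $\big(\Theta(1)\sqrt{\beta/d}\big)^d\,\varepsilon^{-d/\beta}$ |
| $r_\varepsilon\le d$ | $(2d/r_\varepsilon)^{\Theta(r_\varepsilon)}$ |
| $\beta\ge\log\frac1\varepsilon$ and $d\ge\log^2\frac1\varepsilon$ | $d^{\Theta(\log(1/\varepsilon))}$ |

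There is thus no curse of dimensionality at fixed norm and accuracy. For a particular family of targets, $B$ may itself grow with $d$. For $\beta=1$, one can take $B^2=1+I/4$, where $I=\int|\nabla p|^2/p$ is the Fisher information.

**Remark 1.** Our hard instances are single squares $q^2$, and the proof lets the algorithm see $q$. Since $d_{TV}\le2H$, the lower bound also covers the rank one setting of [1]. In particular, the bound $n\approx\varepsilon^{-2\tilde\nu}$ in Proposition 2 of [1] requires $\tilde\nu\ge d/(2\beta)$, even when $\beta<d/2$.

### 4.3 The sharp exponent in high dimension

Theorem 2 gives the degree of the polynomial in $d$ up to a constant factor. To find the constant, we need a fit whose number of evaluations is nearly linear in $m$, although the model has order $m^2$ coefficients.

For a lower set $\Lambda$ of size $m$, let $\phi=(\phi_j)_{j\in\Lambda}$ and $g_A=\phi^\top A\phi$. The function $g_A$ is a density for every $A$ in $\mathcal A=\{A\succeq0:\operatorname{tr}A=1\}$. Given i.i.d. uniform points $x_1,\dots,x_n$, solve the convex problem

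$$\widehat A\in\operatorname*{argmax}_{A\in\mathcal A}\ \sum_{i=1}^n\sqrt{f(x_i)\,g_A(x_i)} .\tag{4}$$

Convex fitting of sums of squares in Hellinger distance appears in Zanger et al. [13]. Chen and Kalavasis [14] fit trace-one polynomial models to samples from Gaussian mixtures. The results below are proved in Appendix D.

**Proposition 2 (Performance of $g_{\widehat A}$).** *Let $\Gamma=\sup_x|\phi(x)|^2$. For every density $p$,*

$$\mathbb E\,H^2(g_{\widehat A},p)\le\min_{A\in\mathcal A}H^2(g_A,p)+C\big(\Gamma\log(2m)/n\big)^{1/4}.$$

Let $w_k$ be the infimum of $\|u\|_W^2$ over functions $u$ on $(-1,1)^k$ that have $\|u\|_2=1$ and mean zero in each variable separately. We will see that $w_k=1+\pi^2k/4$ if $\beta=1$, and that $w_k\sim(\pi^2k/4)^\beta/\beta!$ as $k\to\infty$ in general.

Let $\mathcal R(n,d)$ be the minimax value of $\mathbb EH^2(\widehat p,p)$ over $p\in\mathcal C(B)$, for the algorithms of Sec. 4.2.

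**Theorem 3 (Sharp exponent).** *Fix $\beta$, $B>1$ and an integer $\kappa\ge1$ with $\gamma=(B^2-1)/(w_{\kappa+1}-1)<1$. Let $d\to\infty$.*

1. *If $n/(d^\kappa\log d)\to\infty$, then $\limsup\mathcal R(n,d)\le2-2\sqrt{1-\gamma}$. This is achieved by a Gaussian PSD model fitted at uniform points.*
2. *If $n/d^{\kappa+1}\to0$, then $\liminf\mathcal R(n,d)\ge2-2\sqrt{1-\gamma}-3e^{-1/(2\gamma)}$.*

*Hence, if $n_H(d,\epsilon)$ is the least $n$ with $\mathcal R(n,d)\le\epsilon^2$, the lower and upper limits of $\log n_H/\log d$ as $d\to\infty$ are both*

$$(1+o(1))\,\frac4{\pi^2}\Big(\frac{\beta!\,(B^2-1)}{\epsilon^2}\Big)^{1/\beta}\qquad(\epsilon\to0).$$

Up to the exponentially small term, the risk is constant for $d^\kappa\log d\ll n\ll d^{\kappa+1}$. A similar staircase is known for kernel regression [15].

## 5 Extensions and future work

We have determined how the cost of modeling a smooth sum of squares density depends jointly on dimension, smoothness and accuracy. The sharp exponent of Theorem 3 remains open in total variation.

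Our lower bounds concern methods that fix a sampling density after their evaluations, as in [1]. Samplers that keep evaluating $f$ pose a different problem. Our costs assume real arithmetic and exact solutions of the convex programs. The Gaussians in step 4 are wide, so their basis is ill-conditioned and an implementation should keep the polynomial form. We have not optimized the constants or run experiments.

## Organization of the supplementary material

Appendix A collects properties of polynomial models, with explicit constants. Appendix B analyzes Algorithm 1. Appendix C proves the lower bounds in total variation. Appendix D proves the results of Sec. 4.3.

## A Properties of polynomial PSD models

### A.1 Approximation

**Lemma 1.** *Let Assumption 1 hold, and let $r,L\ge1$ be integers.*

1. *Some $g\in\Sigma_r$ has $\|p-g\|_1\le2B(1+r/\beta)^{-\beta/2}$.*
2. *If $r\ge\beta$, the bound $\|p-g\|_1\le2BL^{-\beta}(r/\beta)^{-\beta/2}$ holds for some $g$ that lies in $\Sigma_r$ on each of the $L^d$ congruent subcubes of $\mathcal X$. It also holds for some $g\in\Sigma_{L(r+d)}$.*

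*Proof.* For integers $0\le a\le j$, let

$$\omega(j,a)=\frac{(j+a)!}{(j-a)!}=\prod_{u=0}^{a-1}(j-u)(j+u+1),$$

and let $\omega(j,a)=0$ for $a>j$. In one variable, the derivatives $\phi_j^{(a)}$ are orthogonal for the weight $(1-t^2)^a\,dt/2$, with squared norms $\omega(j,a)$. This is the orthogonality relation of the associated Legendre functions. Since $(1-t^2)^a\le1$,

$$\|D^\alpha q\|_2^2\ge\sum_j\langle q,\phi_j\rangle^2\prod_i\omega(j_i,\alpha_i)\tag{5}$$

for polynomials $q$. By density and Fatou's lemma, (5) holds whenever $\|q\|_W<\infty$ and $|\alpha|\le\beta$.

Let $\Pi_r$ be the orthogonal projection onto $\mathcal P_r$. We have $\omega(j,a)\ge2^a\binom ja$. For $|j|\ge r$, Vandermonde's identity therefore gives

$$\sum_{|\alpha|\le\beta}\prod_i\omega(j_i,\alpha_i)\ge\sum_{a\le\beta}2^a\tbinom ra\ge(1+r/\beta)^\beta .$$

Indeed, the middle sum equals $3^r\ge e^r$ if $r\le\beta$, and is at least $(2r/\beta)^\beta$ if $r\ge\beta$. Thus

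$$\|q-\Pi_rq\|_2^2\le(1+r/\beta)^{-\beta}\|q\|_W^2 .\tag{6}$$

Now let $r\ge\beta$. Keeping only the terms $|\alpha|=\beta$ gives $\|q-\Pi_rq\|_2^2\le(r/\beta)^{-\beta}\sum_{|\alpha|=\beta}\|D^\alpha q\|_2^2$. Rescale this to each subcube and sum. The piecewise projection then has squared error at most $L^{-2\beta}(r/\beta)^{-\beta}\|q\|_W^2$.

For the global bound, put $j_i'=\lfloor j_i/L\rfloor$. If $u<a\le j_i'$, then $j_i-u\ge L(j_i'-u)$ and $j_i+u+1\ge L$. Hence $\omega(j_i,a)\ge L^{2a}\binom{j_i'}a$ for all $a$. If $|j|>L(r+d)$, then $|j'|\ge r$, so

$$\sum_{|\alpha|=\beta}\prod_i\omega(j_i,\alpha_i)\ge L^{2\beta}\tbinom r\beta\ge L^{2\beta}(r/\beta)^\beta .$$

Thus $\Pi_{L(r+d)}$ obeys the same error bound as the piecewise projection.

Finally, let $\Pi$ be any of these three projections and set $g=\sum_k(\Pi q_k)^2$. Since $\sum_k\|q_k\|_2^2=1$,

$$\|p-g\|_1\le\sum_k\|q_k-\Pi q_k\|_2\,\|q_k+\Pi q_k\|_2\le2\Big(\sum_k\|q_k-\Pi q_k\|_2^2\Big)^{1/2}.\qquad\square$$

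### A.2 Uniform bounds and discretization

**Lemma 2.** *If $\Lambda$ is lower, $Q\subset\mathcal X$ is a cube and $g\in\mathcal P_\Lambda\cup\Sigma_\Lambda$, then $\sup_Q|g|\le|\Lambda|^2\|g\|_Q/\mu(Q)$.*

*Proof.* By rescaling, take $Q=\mathcal X$. We use the bound from [16],

$$\sum_{j\in\Lambda}\phi_j^2\le\sum_{j\in\Lambda}\prod_i(2j_i+1)\le|\Lambda|^2 .$$

The last step holds because $\prod_i(2j_i+1)$ counts the pairs in $\Lambda^2$ whose coordinatewise maximum is $j$. For $g\in\mathcal P_\Lambda$ we get $\|g\|_\infty^2\le|\Lambda|^2\|g\|_2^2\le|\Lambda|^2\|g\|_\infty\|g\|_1$. For $g\in\Sigma_\Lambda$, sum the first of these inequalities over the squares. $\square$

**Lemma 3.** *Let $\mu'$ be the empirical probability of $n$ i.i.d. uniform points of $\mathcal X$, and let $Q\subset\mathcal X$ be a cube. If $n\mu(Q)\ge48M_u^2(3M_u+\log\frac2\eta)$, then with probability at least $1-\eta$,*

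$$\tfrac12\|g\|_Q\le\|g\|_{\mu',Q}\le\tfrac32\|g\|_Q\qquad\text{for all }g\in\mathcal P_u.\tag{7}$$

*Proof.* If $\|g\|_Q=1$, the variables $|g(x_i)|\mathbf 1_Q(x_i)$ have mean $1$ and lie in $[0,M_u^2/\mu(Q)]$. By the multiplicative Chernoff bound, their average leaves $[\frac34,\frac54]$ with probability at most $2\exp(-n\mu(Q)/(48M_u^2))$.

Take a union bound over a $\frac16$-net of the unit sphere of $(\mathcal P_u,\|\cdot\|_Q)$, of size at most $13^{M_u}\le e^{3M_u}$. On the resulting event, the supremum $U$ of $\|g\|_{\mu',Q}$ on the sphere satisfies $U\le\frac54+\frac U6$, so $U\le\frac32$. The infimum is at least $\frac34-\frac U6\ge\frac12$. $\square$

### A.3 Conversion to a Gaussian PSD model

**Lemma 4.** *Let $\Lambda\subset\{|j|\le R\}$ be lower of size $m$, let $g\in\Sigma_\Lambda$ be a density, and let $\varepsilon\in(0,1]$. Put*

$$\tau=\frac{\varepsilon}{20dRm^2},\quad u=\frac{2\tau}R,\quad\theta(t)=\frac{e^{ut}-\cosh u}{\sinh u},\quad F(x)=e^{-2\tau|x|^2}g\big(\theta(x_1),\dots,\theta(x_d)\big).$$

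*Then $F$ is a Gaussian PSD model with centers $j/R$, $j\in\Lambda$. Moreover $\|F\|_1\ge\frac12$, $d_{TV}(F/\|F\|_1,g)\le\varepsilon$ and $\operatorname{Lip}_\infty(F)\le9dR^2m^2$.*

*Proof.* Let $P\in\mathcal P_\Lambda$. As $\Lambda$ is lower, $P(\theta(x_1),\dots,\theta(x_d))$ is a linear combination of the functions $e^{u\,j\cdot x}$, $j\in\Lambda$. Each $e^{-\tau|x|^2}e^{u\,j\cdot x}$ is a multiple of $k_\tau(x,j/R)$. This proves the first claim.

The map $\theta$ is increasing and fixes $\pm1$. On $[-1,1]$ it satisfies $\theta'\le e^u\le2$ and $|\theta''|\le2u$, so $|\theta(t)-t|\le u$. Lemma 2 gives $\|g\|_\infty\le m^2$, and Markov's inequality for polynomials gives $\|\partial_ig\|_\infty\le4R^2m^2$. Therefore

$$\|F-g\|_\infty\le2\tau dm^2+4dR^2m^2u\le\varepsilon/2,\qquad\sum_i\|\partial_iF\|_\infty\le d(4\tau+8R^2)m^2\le9dR^2m^2 .$$

Normalizing a non-negative function at most doubles its $L^1$ distance to a density. The remaining claims follow. $\square$

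## B The fitting and sampling algorithms

Dividing every fit by $Z$ turns a run on $f$ into a run on $p$, so we assume $f=p$.

Apply Lemma 3 to the points of step 1 and rescale. With probability at least $1-\delta/2$, the measure $\nu$ satisfies (7) on every dyadic cube of level at most $\ell$, for all functions that lie in $\mathcal P_{2R}$ on each cube of $\mathcal D_\ell$. We condition on such a $\nu$.

### B.1 Error of one run

**Lemma 5.** *In both settings, $\mathbb E\|h_\ell-p\|_1\le57B\varepsilon$.*

*Proof.* Fix $l$ and $Q\in\mathcal D_l$. Let $g^*$ minimize $\|g-p\|_Q$ over $\Sigma_r$, with value $a_Q$. Put $\widehat a=\|g^*-p\|_{\mu_l,Q}$, so that $\mathbb E\widehat a=a_Q$, and put $\Delta=h_l-g^*$. By (3),

$$\|h_l-p\|_{\mu_l,Q}+\tfrac16\|h_l-h_{l-1}\|_{\nu,Q}\le\widehat a+\tfrac16\|g^*-h_{l-1}\|_{\nu,Q}.\tag{8}$$

Call $Q$ *good* if $\mu_l$ satisfies (7) on $Q$ for $\mathcal P_{2r}$. Since $M_{2r}\ge2r+1$, Lemma 3 applies with $\eta=e^{-r}/12$. So $Q$ is bad with probability at most $\eta$, and this event is independent of $h_{l-1}$.

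If $Q$ is good, (8) and the triangle inequality give

$$\tfrac12\|\Delta\|_Q\le\|\Delta\|_{\mu_l,Q}\le2\widehat a+\tfrac16\|\Delta\|_{\nu,Q}\le2\widehat a+\tfrac14\|\Delta\|_Q ,$$

so $\|\Delta\|_Q\le8\widehat a$. Whether or not $Q$ is good, dropping the first term of (8) gives $\|\Delta\|_{\nu,Q}\le6\widehat a+2\|g^*-h_{l-1}\|_{\nu,Q}$. Hence $\|\Delta\|_Q\le12\widehat a+6\|g^*-h_{l-1}\|_Q$. Combining the two cases,

$$\mathbb E\|h_l-p\|_Q\le13a_Q+6\eta\big(a_Q+\mathbb E\|h_{l-1}-p\|_Q\big).$$

Write $E_l=\mathbb E\|h_l-p\|_1$, $a_l=\sum_{Q\in\mathcal D_l}a_Q$ and $\lambda=6\eta=e^{-r}/2$. Then $E_l\le14a_l+\lambda E_{l-1}$ and $E_{-1}=1$, so

$$E_\ell\le14\sum_{l=0}^\ell\lambda^{\ell-l}a_l+\lambda^{\ell+1}.$$

In setting (a), $\lambda\le(1+r/\beta)^{-\beta/2}\le\varepsilon$, and Lemma 1 gives $a_0\le2B\varepsilon$.

In setting (b), $2^{-\ell\beta}(r/\beta)^{-\beta/2}\le\varepsilon$, so Lemma 1 gives $a_l\le2B\varepsilon\,2^{(\ell-l)\beta}$. Since $r\ge\beta$, we have $\lambda2^\beta\le\frac12$. Also $\lambda\le(r/\beta)^{-\beta/2}$, so $\lambda^{\ell+1}\le\varepsilon$.

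In both settings, $E_\ell\le56B\varepsilon+\varepsilon$. $\square$

### B.2 Proof of Proposition 1

**1. Accuracy.** Let $I$ be the set of runs with $\|h^{(t)}-p\|_1\le E$, where $E=456B\varepsilon$. By Lemma 5, each run lies in $I$ with probability at least $\frac78$. By Hoeffding's inequality, $|I|\ge\frac34T$ with probability at least $1-e^{-T/32}\ge1-\delta/2$. We work on this event.

Lemma 1 provides $g^*\in\Sigma_R$ with $\|g^*-p\|_1\le2B\varepsilon$. Let $g$ be the minimizer of step 3, and write $\|\cdot\|_\nu=\|\cdot\|_{\nu,\mathcal X}$. By optimality and the triangle inequality,

$$0\ge\sum_t\big(\|g-h^{(t)}\|_\nu-\|g^*-h^{(t)}\|_\nu\big)\ge(2|I|-T)\|g-g^*\|_\nu-2\sum_{t\in I}\|g^*-h^{(t)}\|_\nu .$$

As $2|I|-T\ge\frac23|I|$, we get $\|g-g^*\|_\nu\le3\max_{t\in I}\|g^*-h^{(t)}\|_\nu$. By (7), $\|g-g^*\|_1\le9(E+2B\varepsilon)$. We have $\|\widehat g-p\|_1\le2\|g-p\|_1$, also when $g=0$. Lemma 4 adds at most $\varepsilon$. Hence $d_{TV}(\widehat p,p)\le CB\varepsilon$.

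**2. Size.** We have $n\le480\,T\,2^{\ell d}M_{2r}^3$ and $m=M_R$. For (a), use $M_{2r}\le M_r^2$. For (b), use $M_u\le(e(1+u/d))^d$, $2^\ell\le2L_\varepsilon$ and $R\le4DL_\varepsilon$.

**3. A constant independent of $d$.** Let $x=\varepsilon^{-1/\beta}\ge2^{1/\beta}$, and let $C_1\ge1$ be the constant in (b).

- If $d\le C_1^2\beta$, use (b) and $L_\varepsilon\le x$. The remaining factor is bounded in terms of $\beta$.
- If $d>C_1^2\beta$ and $x\ge C_1$, then $D=d$ and $C_1L_\varepsilon\le x$. Use (b) again.
- If $x<C_1$, then $r_\varepsilon\le C_1^2\beta$. Use (a), with $M_{r_\varepsilon}^6\le(d+1)^{6C_1^2\beta}\le C_\beta2^{d/\beta}\le C_\beta x^d$. $\square$

### B.3 Proof of Theorem 1

We work on the same event as above. Part 1 follows from (2) and Lemma 4, since $d,R\le m$.

For part 2, let $\operatorname{med}$ denote the $\lceil T/2\rceil$-th smallest of $T$ numbers. For reals $y_1,\dots,y_T,z$, at least $T/2$ indices satisfy $|y_t-z|\ge|\operatorname{med}(y)-z|$. At least $T/4$ of them lie in $I$. Thus

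$$|\operatorname{med}(y)-z|\le\frac4T\sum_{t\in I}|y_t-z|.\tag{9}$$

Applying (9) pointwise shows that $h=\operatorname{med}_th^{(t)}\ge0$ has $\|h-p\|_1\le4E$. We may assume $4E\le\frac12$. Then $p_{\rm sample}=h/\|h\|_1$ is within $8E$ of $p$.

By Lemma 2, $h\le U$, where $U$ equals $M_r^2\operatorname{med}_t\|h^{(t)}\|_Q/\mu(Q)$ on each $Q\in\mathcal D_\ell$. Applying (9) with $z=\|p\|_Q$ and summing over $Q$ gives $\|U\|_1\le\frac32M_r^2$. Rejection sampling under $U$ is therefore exact for $p_{\rm sample}$, and accepts with probability at least $1/(3M_r^2)$.

With a precomputed alias table for the cubes, a proposal costs $O(d)$ operations. Testing it requires the values of $T$ polynomials in $\mathcal P_{2r}$ and their median. $\square$

## C Lower bounds

### C.1 A Gaussian prior

Averaging over a Gaussian input is a standard way to bound randomized algorithms from below [17]. Let $\psi=(\psi_1,\dots,\psi_K)$ be orthonormal functions with mean zero, smooth on the closed cube. Put

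$$G=K^{-1/2}\,\xi\cdot\psi,\qquad\xi\sim\mathcal N(0,I_K),\qquad V=|\psi|^2/K .$$

We take $f=q^2$ with $q=a+\sigma G$, and reveal $q(x_i)$ at each query. This can only help the algorithm.

Condition on the algorithm's random seed. Each query is then a linear functional of $\xi$, chosen from the earlier answers. By induction on the queries, the posterior of $\xi$ is $\mathcal N(P\xi,I_K-P)$, where $P$ projects onto the span of the $\psi(x_i)$. So the posterior of $G(x)$ is Gaussian, with a mean $G_1(x)$ and a variance $v(x)$ that satisfy

$$v=|(I_K-P)\psi|^2/K\le V,\qquad1-\frac nK\le\int v\le1,\qquad\mathbb E\|G_1\|_2^2=1-\mathbb E\int v\le\frac nK.\tag{10}$$

**Lemma 6.** *There are universal constants $c_0,\sigma_0,K_0>0$ with the following property. Suppose that $B\ge4$, $0<\sigma\le\sigma_0$, $\sigma\,\mathbb E\|G\|_{\widetilde W}\le B/20$ and $n\le K/2$. Then every algorithm has an input with $p\in\mathcal C(B)$ on which, with probability greater than $\frac12$,*

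1. *$d_{TV}(\widehat p,p)>c_0\sigma^2$, provided $K\ge K_0$;*
2. *$d_{TV}(\widehat p,p)>c_0\sigma$, provided $V\equiv1$.*

*Proof.* Take $a=1$ and $\sigma_0\le1$. Then $p=q^2/Z$ with $Z=1+\sigma^2\|G\|_2^2\ge1$. Set $Z_0=1+\sigma^2$, $\widehat q=\sqrt{Z_0\widehat p}$, $\eta=1/160$ and

$$\mathcal E=\big\{x:\ \big||q(x)|-\widehat q(x)\big|>\eta\sigma\sqrt{v(x)}\big\}.$$

Each of the following events has probability at least $0.9$.

- $\sigma\|G\|_{\widetilde W}\le B/2$, by Markov's inequality. Since $\|1\|_{\widetilde W}\le2$ and $Z\ge1$, this implies $p\in\mathcal C(B)$.
- $\big|\|G\|_2^2-1\big|\le\sqrt{20/K}$, by Chebyshev's inequality.
- $\int_{\mathcal E}v\ge\frac38$. Indeed, if $v(x)>0$, the event $x\notin\mathcal E$ confines $q(x)$ to two intervals of length $2\eta\sigma\sqrt{v(x)}$. Its posterior probability is at most $2\eta$. So $\mathbb E\int_{\mathcal E^c}v\le2\eta$, and $\int_{\mathcal E^c}v\le\frac18$ with probability at least $0.9$. By (10), $\int v\ge\frac12$.

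On the intersection of these events,

$$\|\widehat p-p\|_1\ge\frac{\|\widehat q^{\,2}-q^2\|_1-|Z-Z_0|}{Z_0}\ge\tfrac12\|\widehat q^{\,2}-q^2\|_1-\sigma^2\sqrt{20/K}.\tag{11}$$

On $\mathcal E$ we have $|\widehat q^{\,2}-q^2|\ge\eta^2\sigma^2v$. So (11) is at least $\sigma^2\big(\frac3{16}\eta^2-\sqrt{20/K}\big)$, which gives the first bound.

If $V\equiv1$, then $v\le1$ and $\sqrt v\ge v$. For small $\sigma_0$, we also have $\mu(|q|<\frac12)\le4\sigma^2\|G\|_2^2\le24\sigma^2\le\frac18$. Hence

$$\|\widehat q^{\,2}-q^2\|_1\ge\frac{\eta\sigma}2\int_{\mathcal E\cap\{|q|\ge1/2\}}v\ge\frac{\eta\sigma}8 .$$

Now (11) is at least $\eta\sigma/16-5\sigma^2$, which gives the second bound for small $\sigma_0$.

In each case, with probability at least $0.7$ the input lies in $\mathcal C(B)$ and the error is large. Fubini's theorem yields a fixed input as claimed. $\square$

### C.2 Two families of perturbations

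Let $1\le k\le d$ and $s\ge1$ be integers. We take for $\psi$ all products $\prod_{i\in S}u_i(x_i)$ with $|S|=k$, where the $u_i$ range over a univariate orthonormal system with mean zero. Write $y=\varepsilon^{-2/\beta}$ and $t=\log(1/\varepsilon)$. The hypothesis $B\varepsilon\le c$ makes $t$ as large as we need, and ensures $\sigma\le\sigma_0$ below.

**Trigonometric factors.** Use $\sqrt2\cos(\pi jx)$ and $\sqrt2\sin(\pi jx)$ for $1\le j\le s$. Then $K=\binom dk(2s)^k$ and $V\equiv1$. Also

$$\mathbb E\|G\|_W^2\le\tbinom{k+\beta}\beta(\pi s)^{2\beta}\le\big(27s^2(1+k/\beta)\big)^\beta .$$

Bernstein's inequality gives $\|\partial_iG\|_\infty\le\pi s\|G\|_\infty$. So $\|G\|_\infty$ is at most twice the maximum of $|G|$ on the regular periodic grid with $(7sd)^d$ points. Each $G(x)$ is standard normal, so

$$2^{-d/2}\,\mathbb E\|G\|_\infty\le C2^{-d/2}\sqrt{d\log(7sd)}\le Cs .$$

Thus $\mathbb E\|G\|_{\widetilde W}\le C(27s^2(1+k/\beta))^{\beta/2}$. Apply Lemma 6(2) with $\sigma=B\varepsilon/c_0$. For a small universal $c_1\le1$, we get

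$$s^2(1+k/\beta)\le c_1y\quad\Longrightarrow\quad n^\star\ge\tbinom dks^k.\tag{12}$$

**Polynomial factors.** Use the Legendre polynomials $\phi_1,\dots,\phi_s$. Then $K=\binom dks^k\le2^ds^k$. Markov's inequality for polynomials gives $\|\phi_j^{(a)}\|_\infty\le s^{2a}\sqrt{2s+1}$, and derivatives of order $a>s$ vanish. Hence, for every $\beta$,

$$\mathbb E\|G\|_W^2\le\big((s+1)(2s+1)s^{4s}\big)^k,\qquad2^{-d/2}\,\mathbb E\|G\|_\infty\le2^{-d/2}\sqrt K\,(2s+1)^{k/2}\le(3s^2)^{k/2}.$$

Thus $\mathbb E\|G\|_{\widetilde W}\le e^{Cks^2}$. Apply Lemma 6(1) with $\sigma=\sqrt{B\varepsilon/c_0}\le B\sqrt{\varepsilon/c_0}$. After decreasing $c_1$,

$$ks^2\le c_1t\ \text{ and }\ \tbinom dks^k\ge K_0\quad\Longrightarrow\quad2n^\star\ge\tbinom dks^k.\tag{13}$$

### C.3 Proof of Theorem 2

**1. The bound $(cL_\varepsilon)^d$.** Let $k=d$ and $s=\lfloor\sqrt{c_1\beta y/(2D)}\rfloor$. If $s\ge1$, then (12) gives $n^\star\ge s^d\ge(cL_\varepsilon)^d$. Otherwise $L_\varepsilon$ is bounded by a universal constant, and it suffices that $n^\star\ge1$. This follows from step 3.

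**2. A counting estimate.** Let $\Psi(x)=\sum_{i=1}^d\log(1+x/i)$, so that $\Psi(r)=\log M_r$ for integers $r$. This function is increasing and concave with $\Psi(0)=0$. Hence $\Psi(ax)\le a\Psi(x)$ for $a\ge1$. For $x\ge4$, we claim that $k=\min(d,\lfloor x/4\rfloor)$ and some integer $s$ satisfy

$$ks^2\le x,\qquad\log\Big(\tbinom dks^k\Big)\ge\Psi(x)/24.\tag{14}$$

If $x\le4d$, take $s=2$. Then $\binom dk2^k\ge(2d/k)^k$, and

$$\Psi(x)\le8\Psi(k)\le8k\log(2ed/k)\le24k\log(2d/k).$$

If $x>4d$, take $s=\lfloor\sqrt{x/d}\rfloor\ge2$. Then $\Psi(x)\le d\log\big(e(1+(s+1)^2)\big)\le5d\log s$. This proves (14).

**3. The bound $M_{r_\varepsilon}^c$.** Use (14) with $x=c_1t$. Since $\Psi(x)\ge\log(1+x)$ and $t$ is large, (13) applies and gives

$$\log(2n^\star)\ge c\,\Psi(t).\tag{15}$$

If $y\le8/c_1$, then $r_\varepsilon\le1+2ty\le Ct$, and so $\log(2n^\star)\ge c\Psi(r_\varepsilon)$.

If $y>8/c_1$, put $b=\min(\beta,d)$ and use (14) with $x=c_1by/2\ge4b$. Then $k\ge b$, so $s^2(1+k/\beta)\le2ks^2/b\le c_1y$. By (12),

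$$\log n^\star\ge c\,\Psi(by).\tag{16}$$

Note that $r_\varepsilon\le\beta y$. If $\beta\le d$, then $\Psi(r_\varepsilon)\le\Psi(by)$. If $\beta>d$, we use that $y>e^2$ forces $\beta\le t$, so

$$\Psi(r_\varepsilon)\le\Psi(\beta)+d\log y\le\Psi(t)+\Psi(dy).$$

By (15) and (16), $\log(2n^\star)\ge c\Psi(r_\varepsilon)$ in all cases. Since $\Psi(r_\varepsilon)\ge\log(1+2t)$ is large, the factor $2$ can be absorbed into $c$.

**4. Upper bounds.** Apply Proposition 1 with $\delta=\frac12$ and with $\varepsilon/C$ in place of $\varepsilon$. We have $L_{\varepsilon/C}\le CL_\varepsilon$. Moreover,

$$\beta\big((C/\varepsilon)^{2/\beta}-1\big)\le C^2r_\varepsilon+\beta(C^{2/\beta}-1)\le2C^2r_\varepsilon ,$$

so $\Psi(r_{\varepsilon/C})\le3C^2\Psi(r_\varepsilon)$. Both upper bounds follow. $\square$

## D The sharp exponent in high dimension

### D.1 Proof of Proposition 2

Problem (4) does not depend on $Z$, so take $f=p$. Let $\mu'$ be the empirical probability of the $x_i$, and put $\Delta=\Gamma\log(2m)/n$. We may assume $\Delta\le1$. Since $H^2(g,p)=2-2\int\sqrt{pg}$ for densities, the excess risk is at most

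$$4\,\mathbb E\sup_{A\in\mathcal A}\Big|\int\sqrt{p\,g_A}\;d(\mu'-\mu)\Big| .$$

For $\eta>0$ and $z\ge0$, define

$$\chi_x(z)=\sqrt{p(x)\big(z+\eta^2p(x)\big)}-\eta\,p(x).$$

Then $\chi_x(0)=0$ and $0\le\sqrt{p(x)z}-\chi_x(z)\le\eta p(x)$. Moreover, $\chi_x$ is $\frac1{2\eta}$-Lipschitz, however large $p(x)$ is. Symmetrization and the contraction inequality [18, Theorem 4.12] give

$$\mathbb E\sup_{A\in\mathcal A}\Big|\int\sqrt{p\,g_A}\;d(\mu'-\mu)\Big|\le2\eta+\frac2\eta\,\mathbb E\Big\|\frac1n\sum_i\epsilon_i\,\phi(x_i)\phi(x_i)^\top\Big\|_{\rm op},$$

where the $\epsilon_i$ are independent signs. Here we used $\sup_{A\in\mathcal A}|\operatorname{tr}(AY)|=\|Y\|_{\rm op}$ for symmetric $Y$.

The summands are centered and have norm at most $\Gamma$. Their second moment is $\mathbb E|\phi|^2\phi\phi^\top\preceq\Gamma I_m$. By the matrix Bernstein inequality [19, Theorem 6.1.1], the last expectation is at most $\sqrt{2\Delta}+\Delta/3$. Take $\eta=\Delta^{1/4}$. $\square$

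### D.2 Decomposition by sets of variables

For $S\subset\{1,\dots,d\}$, let $q_S$ be the part of the Legendre expansion of $q$ with $\operatorname{supp}j=S$. It depends only on $x_S$ and has mean zero in each of these variables. The map $q\mapsto q_S$ is a combination of coordinate averages, so it is continuous for $\|\cdot\|_W$.

These components are also orthogonal for $\|\cdot\|_W$. To see this, let $i\in S\setminus S'$. If $\alpha_i>0$, then $D^\alpha q_{S'}=0$. If $\alpha_i=0$, then $D^\alpha q_S$ has mean zero in $x_i$, while $D^\alpha q_{S'}$ does not depend on $x_i$. Hence, with $w_0=1$,

$$\|q\|_W^2=\sum_S\|q_S\|_W^2\ge\sum_Sw_{|S|}\|q_S\|_2^2.\tag{17}$$

Freezing one variable and then integrating over it shows that $w_{k+1}\ge w_k$. Furthermore,

$$\sum_{a\le\beta}\tbinom ka\Big(\frac{\pi^2}4\Big)^a\le w_k\le\sum_{a\le\beta}\tbinom{k+a-1}a\Big(\frac{\pi^2}4\Big)^a.$$

For the lower bound, apply the Poincaré inequality on $(-1,1)$, $\|u'\|_2^2\ge\frac{\pi^2}4\|u\|_2^2$ for mean zero $u$, successively in $a$ distinct variables. For the upper bound, test with $\prod_i\sqrt2\sin(\pi x_i/2)$. This proves the formulas for $w_k$ in Sec. 4.3.

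### D.3 Proof of Theorem 3

**1. Upper bound.** Let $h=\sum_k\sum_{|S|>\kappa}\|(q_k)_S\|_2^2$. By (17), $B^2\ge1-h+w_{\kappa+1}h$, so $h\le\gamma$.

Fix $r$ and consider the lower set $\Lambda=\{j:|j|\le r,\ |\operatorname{supp}j|\le\kappa\}$. Let $\Pi$ be the projection onto $\mathcal P_\Lambda$. By (6),

$$z:=\sum_k\|\Pi q_k\|_2^2\ge1-\gamma-B^2(1+r/\beta)^{-\beta},$$

which is positive for large $r$. The density $g=\sum_k(\Pi q_k)^2/z$ equals $g_A$ for some $A\in\mathcal A$. By the pointwise Cauchy–Schwarz inequality,

$$\int\sqrt{pg}\ge z^{-1/2}\sum_k\langle q_k,\Pi q_k\rangle=\sqrt z .$$

Here $m\le(dr+1)^\kappa$ and $\Gamma\le(2r+1)^\kappa m$. So the remainder in Proposition 2 tends to zero, uniformly in $p$. Convert $g_{\widehat A}$ into a Gaussian PSD model by Lemma 4 with $\varepsilon=1/d$. Since $H^2\le d_{TV}$, this changes the risk by $o(1)$. Letting $r\to\infty$ slowly enough proves part 1.

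**2. Lower bound.** Let $k=\kappa+1$ and $0<\sigma^2<\gamma$, and put $a=\sqrt{1-\sigma^2}$. Then $a^2+\sigma^2w_k<B^2$. Polynomials are dense for $\|\cdot\|_W$, and the maps $q\mapsto q_S$ are continuous and preserve polynomials. So some polynomial $u$ that is admissible in the definition of $w_k$ satisfies $a^2+\sigma^2\|u\|_W^2<B^2$.

Use the prior of Appendix C.1 with the $K=\binom dk$ functions $\psi_S(x)=u(x_S)$, $|S|=k$. As $d\to\infty$, we have $|\xi|^2/K\to1$ in $L^1$. Therefore $Z=\|q\|_2^2\to1$ in $L^1$. By the equality in (17), $\|q\|_W^2\to a^2+\sigma^2\|u\|_W^2$ in probability. Also

$$2^{-d/2}\|q\|_\infty\le2^{-d/2}\big(1+|\xi|\,\|u\|_\infty\big)\to0$$

in probability. Hence $p=q^2/Z$ lies in $\mathcal C(B)$ with probability tending to one.

Let $\zeta$ be standard normal and put $b=\mathbb E|a+\sigma\zeta|$. The map $s\mapsto\mathbb E|a+s\zeta|$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Since $v\le V$,

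$$\mathbb E\big[\,|q(x)|\ \big|\ \text{seed, answers}\big]\le b+|G_1(x)|+\big|\sqrt{V(x)}-1\big| .$$

We also have $\int\sqrt{\widehat p\,p}\le\int\sqrt{\widehat p}\,|q|+|\sqrt Z-1|$ and $\|\sqrt{\widehat p}\|_2=1$. The Cauchy–Schwarz inequality and (10) then give

$$\mathbb E\int\sqrt{\widehat p\,p}\le b+\sqrt{n/K}+\|V-1\|_2+\mathbb E|\sqrt Z-1| .$$

Under $\mu$, the variables $\psi_S^2$ and $\psi_{S'}^2$ have mean one, and they are independent when $S\cap S'=\emptyset$. At most a fraction $k^2/d$ of the pairs $(S,S')$ intersect. Thus $\|V-1\|_2^2\le\|u\|_\infty^4k^2/d\to0$. By hypothesis, $n/K\to0$.

Since $H^2\le2$, inputs outside $\mathcal C(B)$ contribute $o(1)$ to the average risk. We obtain $\liminf\mathcal R(n,d)\ge2-2b$. Finally,

$$b=a+2\,\mathbb E(\sigma\zeta-a)_+\le a+\frac{2\sigma}{\sqrt{2\pi}}e^{-a^2/(2\sigma^2)}\le a+\tfrac32e^{-1/(2\sigma^2)} .$$

Letting $\sigma^2\uparrow\gamma$ proves part 2.

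**3. The exponent.** As $\kappa\to\infty$, the bounds of parts 1 and 2 are both equivalent to $\gamma$, and $\gamma\sim(B^2-1)\,\beta!\,(\pi^2\kappa/4)^{-\beta}$. Let $\kappa_\epsilon=\frac4{\pi^2}(\beta!(B^2-1)/\epsilon^2)^{1/\beta}$, and fix $\eta\in(0,1)$.

For small $\epsilon$, part 1 with $\kappa=\lceil(1+\eta)\kappa_\epsilon\rceil$ gives $\limsup_d\log n_H/\log d\le\kappa$. Part 2 with $\kappa=\lfloor(1-\eta)\kappa_\epsilon\rfloor$ gives $\liminf_d\log n_H/\log d\ge\kappa+1$. As $\eta$ is arbitrary, the last claim follows. $\square$
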